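# The exact worst-case error of randomized Tucker decomposition via a truncated power sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Wei and Yan compute each factor matrix of a Tucker decomposition from the $\mu$ leading left singular vectors of $(AA^\top)^qG$, where $A$ is an unfolding and $G$ is Gaussian with $\mu+K$ columns. We determine the accuracy of this rule when $\mu\to\infty$ and $\mu/(\mu+K)\to c\in(0,1)$. Over all tensors of order $N\ge3$, the largest ratio of the expected squared error to the optimal one converges to $N(1-\sqrt c)^{-1/(2q)}$. This holds for both the T-HOSVD and the ST-HOSVD versions, with no assumption on sizes or singular values. Diagonal tensors approach the constant. The same analysis shows that $1/(1-\sqrt c)$ is the limiting minimax approximation ratio of principal component analysis with Gaussian samples.

## 1 Introduction

A large tensor $\mathcal A\in\mathbb R^{I_1\times\dots\times I_N}$ is often compressed by projecting each mode onto a subspace of small dimension. The truncated higher-order SVD (T-HOSVD) [2] and its sequential version (ST-HOSVD) [3] take these subspaces from the SVDs of the unfoldings. Randomized methods take them from sketches.

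We use the following notation. For a matrix $A$, the singular values $\sigma_j(A)$ are in decreasing order, as are the eigenvalues $\lambda_j(A)$ in the symmetric case. We set $\Delta_{\mu+1}(A)^2=\sum_{j>\mu}\sigma_j(A)^2$. The spectral norm is $\|\cdot\|$, and a scalar added to a matrix means a multiple of the identity. Divided differences are written $f[s_1,\dots,s_l]$. A measure $\mathsf H$ has mass $|\mathsf H|$ and Stieltjes transform $\int(\lambda-z)^{-1}\mathsf H(d\lambda)$.

Algorithms 1 and 4 of Che, Wei and Yan [1] truncate the sketch $(AA^\top)^qG$ itself, in the manner of [8]. They do not return to $A$ to select $\mu$ of the $\mu+K$ sketched directions. This saves a multiplication by $A$, but a wrong direction may be discarded. We ask how much accuracy can be lost.

**Problem 1.** Let $\widehat{\mathcal A}$ be the output of either algorithm. Let $\mathrm{OPT}(\mathcal A)$ be the least squared Frobenius error at multilinear rank at most $\{\mu,\dots,\mu\}$. Find
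$$\mathcal R=\sup_{\mathcal A}\ \mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\,/\,\mathrm{OPT}(\mathcal A),$$
where $\mathcal A$ ranges over order-$N$ tensors of all sizes with $\mathrm{OPT}(\mathcal A)>0$.

For the deterministic algorithms the answer is $N$ [2, 3, 4]. For randomized versions that do return to $A$, Minster *et al.* [6] obtain a factor $1+\mu/(K-1)$ per mode, as in [5]. Epperly and Webber [7] show that this factor is sharp for the randomized SVD. Those arguments use the whole range of the sketch and do not cover its truncation.

Truncating the plain sketch $AG$ corresponds to $q=1/2$, and it is principal component analysis (PCA) of Gaussian samples. Here $O(\mu/\varepsilon^2)$ columns give a ratio $1+\varepsilon$ [9], and related oracle inequalities appear in [10, 11]. These results leave the constants undetermined. Ledoit and Péché [12] compute the limiting eigenvector overlaps for a given limiting spectrum, but do not maximize the error over spectra.

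We prove that, for fixed $N\ge3$ and $q\geq1$,
$$\mathcal R\longrightarrow N\,(1-\sqrt c)^{-1/(2q)}\qquad\text{as }\mu\to\infty,\quad \frac{\mu}{\mu+K}\to c\in(0,1).\tag{1}$$
This differs from earlier work in four respects.

(a) The upper bound is uniform over sizes and spectra, and it covers every $q$. The bounds in [1] grow with $I_n$, and the sequential algorithm with $q>1$ is left open there.

(b) The constant is exact. It is approached by tensors on which the deterministic algorithms are optimal, so randomization alone produces the factor $N$.

(c) For one unfolding, no rule that sees only the sketch has a smaller limiting ratio.

(d) The hard matrices of [7] have an unbounded spectral gap. Ours lie at the spiked-model phase transition of [13, 14]. The main work is to show that no other spectrum is worse.

Sections 2 and 3 recall the decomposition and the algorithms. Section 4 proves the upper bound, Section 5 gives the matching examples, and Section 6 concludes.

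## 2 Preliminaries

Let $A_{(n)}$ be the mode-$n$ unfolding of $\mathcal A$, and let $\times_n$ be the mode-$n$ product. Given $Q_n\in\mathbb R^{I_n\times\mu_n}$ with orthonormal columns, put
$$\widehat{\mathcal A}=\mathcal A\times_1Q_1Q_1^\top\cdots\times_NQ_NQ_N^\top .$$
Let $B_{(n)}$ be the mode-$n$ unfolding of $\mathcal A\times_1Q_1^\top\cdots\times_{n-1}Q_{n-1}^\top$. Then [3]
$$\|\mathcal A-\widehat{\mathcal A}\|_F^2=\sum_n\|(1-Q_nQ_n^\top)B_{(n)}\|_F^2\le\sum_n\|(1-Q_nQ_n^\top)A_{(n)}\|_F^2.\tag{2}$$
The matrix $B_{(n)}$ is $A_{(n)}$ times a matrix with orthonormal columns. Together with the Eckart–Young theorem, this gives
$$\Delta_{\mu_n+1}(B_{(n)})^2\le\Delta_{\mu_n+1}(A_{(n)})^2\le\mathrm{OPT}(\mathcal A),\tag{3}$$
where OPT refers to the multilinear rank $\{\mu_1,\dots,\mu_N\}$.

## 3 Randomized T-HOSVD and ST-HOSVD with power scheme

**Algorithm 1** ([1, Algorithms 1 and 4]). For $n=1,\dots,N$:

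1. Set $A=A_{(n)}$ in the T-HOSVD version, or $A=B_{(n)}$ in the ST-HOSVD version.
2. Draw a new standard Gaussian matrix $G\in\mathbb R^{I_n\times(\mu_n+K)}$.
3. Let $Q_n$ consist of the $\mu_n$ leading left singular vectors of $(AA^\top)^qG$.

Consider one step, drop the index $n$, and put $L=\mu+K$. If $d=\operatorname{rank}A\le\mu$, the error is almost surely zero. Otherwise let
$$t_i=\sigma_i(A)^{4q},\qquad \Sigma=\operatorname{diag}(t_1,\dots,t_d),\qquad r=\sum_{j>\mu}t_j .$$
By rotation invariance we may take the sketch to be $C=\Sigma^{1/2}G$ with $G\in\mathbb R^{d\times L}$. Put $S=CC^\top/L$ and $T=C^\top C/L$. Let $\Pi_l$ project onto the orthogonal complement of the $l$ leading eigenvectors of $S$, and let $\Pi=\Pi_\mu$. Then
$$\|(1-QQ^\top)A\|_F^2=\operatorname{tr}(\Sigma^p\Pi),\qquad p=1/(2q).\tag{4}$$
For $\Sigma$, $G$ and $C$, the subscripts 1 and 2 denote the blocks with row indices $i\le\mu$ and $i>\mu$.

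## 4 Theoretical analysis

Throughout, $L\to\infty$, $\mu/L\to c\in(0,1)$, and
$$\rho=1/(1-\sqrt c).$$
Both $d$ and $\Sigma$ may depend on $L$. "Whp" means with probability tending to one. We write $X\le Y+o_P(a)$ if $X\le Y+\varepsilon a$ whp for every $\varepsilon>0$. To prove such a statement, it suffices to prove it along a further subsequence of any given subsequence.

We first bound (4) in a deterministic model. That model describes the sketch accurately enough when $r/(Lt_\mu)$ stays away from zero. The remaining case needs a separate argument.

### 4.1 Some necessary lemmas

**Lemma 1** ([16], [5, Section 10]). Let $S_0=G_1G_1^\top/L$.

(a) In probability, $\lambda_\mu(S_0)\to(1-\sqrt c)^2$ and $L^{-1}\operatorname{tr}S_0^{-1}\to c/(1-c)$. Also $\mathbb E\|S_0^{-1}\|^2=O(1)$.

(b) For fixed $B$, we have $\|BG\|\le\|B\|(\sqrt L+a)+\|B\|_F$ with probability at least $1-e^{-a^2/2}$.

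**Lemma 2.** $\mathbb E(\operatorname{tr}\Sigma\Pi)^2=O(r^2)$.

*Proof.* Optimality of the truncated SVD gives $\|\Pi C\|_F\le\|C_2\|_F$. Hence $\|\Pi\binom{C_1}{0}\|_F\le2\|C_2\|_F$. Since $\Sigma_1^{1/2}=C_1G_1^\dagger$,
$$\operatorname{tr}\Sigma\Pi\le r+4\|S_0^{-1}\|\,\|C_2\|_F^2/L .$$
The two random factors are independent, and $\mathbb E(\|C_2\|_F^2/L)^2\le3r^2$. ∎

**Lemma 3.** Let $0\preceq D\prec\alpha$, and suppose that
$$\alpha+\alpha L^{-1}\operatorname{tr}(\alpha-D)^{-1}\le(1-\varepsilon)^2,\qquad 2/L\le\varepsilon<1 .$$
Then $GG^\top/L\succeq D$ with probability at least $1-e^{-L\varepsilon^2/8}$.

*Proof.* Let $X=\min_{\|v\|=1}\big(\|G^\top v\|-\sqrt{Lv^\top Dv}\big)$. Gordon's min–max comparison [17] gives
$$\mathbb EX\ge\mathbb E\|g\|-\mathbb E\max_{\|v\|=1}\big(h^\top v+\sqrt{Lv^\top Dv}\big),$$
where $g\in\mathbb R^L$ and $h\in\mathbb R^d$ are standard Gaussian. By Cauchy–Schwarz, the maximum is at most $[\alpha(L+h^\top(\alpha-D)^{-1}h)]^{1/2}$. Its mean is therefore at most $(1-\varepsilon)\sqrt L$. As $\mathbb E\|g\|\ge\sqrt{L-1}$, we get $\mathbb EX\ge\varepsilon\sqrt L/2$. Since $X$ is 1-Lipschitz in $G$, Gaussian concentration finishes the proof. ∎

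**Lemma 4.** Suppose that $t_{\mu+1}\le1$ and $0<r=o(L)$. Let $B$ be a symmetric $L\times L$ matrix determined by $G_1$, with $\|B\|=O(1)$ whp. Then
$$E=L^{-1}C_2BC_2^\top-L^{-1}(\operatorname{tr}B)\Sigma_2$$
satisfies $\|E\|=o_P(1)$ and $|\operatorname{tr}E|=o_P(r)$.

*Proof.* Condition on $G_1$. The trace has mean zero and variance at most $2\|B\|^2r^2/L$.

For the norm, fix $\varepsilon\in(0,1)$. Only $o(L)$ rows of $C_2$ have $t_j\ge\varepsilon$. For a unit vector $v$ supported on them, Bernstein's inequality gives $\mathbb P(|v^\top Ev|>\varepsilon)\le2e^{-\kappa L}$ with a constant $\kappa>0$. A $1/4$-net of size $9^{o(L)}$ shows that this block of $E$ has norm at most $2\varepsilon$ whp.

By Lemma 1(b), whp the other rows form a matrix of norm at most $2\sqrt{\varepsilon L}$, and $\|C_2\|\le2\sqrt L$. Thus $\|E\|=O(\sqrt\varepsilon)$ whp. ∎

The next lemma is the usual leave-one-out estimate (see [16]), arranged so that neither $d$ nor $t_1$ needs a bound.

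**Lemma 5.** Suppose that $0\le r\le L$, and fix $\lambda>0$. Put $\hat m=L^{-1}\operatorname{tr}(T+\lambda)^{-1}$ and $\bar m=\mathbb E\hat m$. Then $\liminf\bar m>0$, $|\hat m-\bar m|=o_P(1)$, and
$$\lambda\bar m+\frac1L\sum_i\frac{t_i\bar m}{1+t_i\bar m}\to1.\tag{5}$$
If $0\le f(t)\le t$, where $f$ may depend on $L$, then
$$\Big|\frac\lambda L\operatorname{tr}f(\Sigma)(S+\lambda)^{-1}-\frac1L\sum_i\frac{f(t_i)}{1+t_i\bar m}\Big|=o_P(1).\tag{6}$$

*Proof.* Let $g_i^\top$ be the rows of $G$. Put $T^{(i)}=T-t_ig_ig_i^\top/L$ and $m_i=g_i^\top(T^{(i)}+\lambda)^{-1}g_i/L$. The Sherman–Morrison formula gives
$$\lambda[(S+\lambda)^{-1}]_{ii}=\frac1{1+t_im_i},\qquad\lambda\hat m+\frac1L\sum_i\frac{t_im_i}{1+t_im_i}=1 .$$
A positive rank-one update changes the trace of either resolvent by at most $1/\lambda$. The Efron–Stein inequality over the $L$ columns therefore gives $\operatorname{Var}\hat m=O(1/L)$. With the variance formula for Gaussian quadratic forms, we get $\mathbb E|m_i-\bar m|^2=O(1/L)$ uniformly in $i$.

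Let $v$ be the normalized projection of $g_i$ onto $\{g_j:j\le\mu,\ j\ne i\}^\perp$. By Cauchy–Schwarz,
$$Lm_i\ge(g_i^\top v)^2/(\lambda+v^\top T^{(i)}v).$$
The numerator is chi-squared with at least $L-\mu$ degrees of freedom. Given $g_i$ and $G_1$, the second moment of $v^\top T^{(i)}v$ is at most 3. Hence $\mathbb Em_i^{-2}=O(1)$, and so $\liminf\bar m>0$.

Replacing $m_i$ by $\bar m$ changes the $i$th summand of (5) or (6) by at most
$$\frac{t_i}{1+t_i\bar m}\,|m_i-\bar m|\,(1+m_i^{-1}).$$
Since $L^{-1}\sum_it_i/(1+t_i\bar m)\le1/\bar m+1$, the total error has mean $O(L^{-1/2})$. ∎

### 4.2 Analyzing the Marchenko–Pastur model

Call a finite measure $\mathsf H$ on $[a,b]\subset(0,\infty)$, $a<b$, *admissible* if it dominates a positive multiple of Lebesgue measure on $[a,b]$. Put
$$\zeta(v)=1+\int\frac{t\,\mathsf H(dt)}{v-t},\qquad z(v)=v\zeta(v)=v+\int t\,d\mathsf H+\int\frac{t^2\,\mathsf H(dt)}{v-t}.\tag{7}$$
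We use two known facts.

* The set $\Omega=\{v\in\mathbb C^+:\int t^2|v-t|^{-2}d\mathsf H<1\}$ is the region above the graph of a continuous nonnegative function. The map $z$ is conformal from $\Omega$ onto $\mathbb C^+$ and is a homeomorphism of their closures [18]. Denote its inverse by $u(z)$.
* The function $m=-1/u$ is the Stieltjes transform of a compactly supported probability measure $\mathsf F$ on $[0,\infty)$, the Marchenko–Pastur law of $\mathsf H$ [16].

By admissibility, $\partial\Omega$ consists of two real rays disjoint from $[a,b]$ and one arc $\Gamma\subset\mathbb C^+$. For $v\in\Gamma$,
$$\int\frac{t^2\,d\mathsf H}{|v-t|^2}=1,\qquad z(v)=|v|^2\int\frac{t\,d\mathsf H}{|v-t|^2},\qquad\operatorname{Re}z'(v)>0.\tag{8}$$
The second relation is the imaginary part of $\zeta=z/v$. The third follows from the first and $z'=1-\int t^2(v-t)^{-2}d\mathsf H$.

For $s\in[a,b]$, consider $u/(z(s-u))=-1/(z+szm)$. It maps $\mathbb C^+$ to itself, is real and analytic for $z<0$, and behaves like $-1/z$ at infinity. So it is the Stieltjes transform of a probability measure $\mathsf P_s$ on $[0,\infty)$. These are the overlap measures of [12].

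Put $\mathsf W_f=\int f(s)\mathsf P_s\,\mathsf H(ds)$, and write $\mathsf W$ when $f(s)=s$. By (7), the transform of $\mathsf W$ is $u/z-1$, and $\int\mathsf P_s\,d\mathsf H=\mathsf F+(|\mathsf H|-1)\delta_0$. At $x>0$, with $u=u(x)$ and $y=\operatorname{Im}u$, the densities of $\mathsf F$, $\mathsf P_s$ and $\mathsf W$ are
$$\frac{y}{\pi|u|^2},\qquad\frac{sy}{\pi x|u-s|^2},\qquad\frac y{\pi x}.\tag{9}$$

For $m=m(-\lambda)$, equation (7) reads
$$\lambda m+\int\frac{tm}{1+tm}\,d\mathsf H=1.\tag{10}$$
Letting $\lambda\downarrow0$ shows that $\mathsf F((0,\infty))$ equals $1$ or $|\mathsf H|$. Hence, if $|\mathsf H|>c$, there is a unique *cutoff* $x\in z(\Gamma)$ with $\mathsf F((x,\infty))=c$.

Put $w(s)=\mathsf P_s([0,x])$. This is the discarded fraction of a direction of variance $s$, and
$$\int w\,d\mathsf H=|\mathsf H|-c.\tag{11}$$
The key lemma describes what happens when a direction of variance $t$ is added.

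**Lemma 6.** Let $\mathsf H$ be admissible with $|\mathsf H|>c$, and let $t\in[a,b]$. Along $\mathsf H+\tau\delta_t$, with $c$ fixed, the following hold at $\tau=0$.

(i) The derivative $\dot w(s)$ is nonnegative for every $s\in[a,b]$.

(ii) The derivative of $\int s\,w(s)\,\mathsf H(ds)$ is at most $\rho t$.

*Proof.* **Step 1: notation.** Let $u=u(x)=\xi+iy$ at the cutoff. Define
$$\omega(v)=(v-\xi)^2+y^2,\qquad\theta(s)=\arg(u-s),\qquad\Phi(s)=\omega(s)\theta(s)+ys .$$
On the real line,
$$\theta'=y/\omega,\qquad\Phi'(s)=2(s-\xi)\theta(s)+2y,\qquad\Phi'''=4y^3/\omega^2.\tag{12}$$
Write $\Lambda[g]=\operatorname{Im}\int_u^Vg(v)\,dv$, along a path in $\mathbb C^+$ to a large real $V$. For real $s_i<V$ and a real polynomial $P$ of degree less than $l$, partial fractions give
$$\Lambda\Big[\frac{P(v)}{(v-s_1)\cdots(v-s_l)}\Big]=-(P\theta)[s_1,\dots,s_l].\tag{13}$$

The function $1/\zeta$ maps $\mathbb C^+$ to itself and is analytic at infinity with value 1. So $1/\zeta(v)=1+\int(\nu-v)^{-1}\mathsf M(d\nu)$ for a compactly supported positive measure $\mathsf M$. The imaginary and real parts of $1/\zeta(u)=u/x$ show that $x\,\mathsf M/\omega$ is a probability measure with mean $2\xi-x$. If $\nu$ has this law, then
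$$\frac x{\zeta(v)}=v+\omega(v)\,\mathbb E\frac1{\nu-v},\qquad\mathbb E\nu=2\xi-x.\tag{14}$$

**Step 2: the derivatives.** The mass that $\mathsf F$, $\mathsf P_s$ or $\mathsf W$ gives to $(x,\infty)$ has the form
$$\pi^{-1}\operatorname{Im}\int_x^Xg(z)h(u(z))\,dz,$$
along a path in $\mathbb C^+$ to a large real $X$. The pairs $(g,h)$ are $(1,-1/v)$, $(1/z,\,v/(s-v))$ and $(1/z,\,v)$, respectively.

By (8), $z'\ne0$ on the preimage of the path, and by (9) the density of $\mathsf F$ is positive at $x$. The implicit function theorem shows that $u(z)$, $x$ and $w(s)$ are continuously differentiable in $\tau$, uniformly in $s$. The same holds along any finite positive measure on $[a,b]$, and the derivative is then the integral of the derivatives along point masses.

At fixed $z$ we have $z'(u)\dot u=-tu/(u-t)$. So at fixed $x$ the mass above has derivative
$$-\frac t\pi\,\Lambda\Big[g(z(v))\,h'(v)\frac v{v-t}\Big].$$
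For $\mathsf F$ this equals $t\theta[0,t]/\pi$. Keeping that mass equal to $c$ forces $\dot x=t\,\omega(0)\theta[0,t]/y$. Using (9) again, we obtain
$$\frac{\pi x}{st}\dot w(s)=\Lambda\Big[\frac x{\zeta(v)(v-s)^2(v-t)}\Big]+\frac{\omega(0)\theta[0,t]}{\omega(s)}.\tag{15}$$
Since $\int sw\,d\mathsf H=\int s\,d\mathsf H-\mathsf W((x,\infty))$, the derivative in (ii) is $t(1+J(t))$, where
$$\pi xJ(t)=\Lambda\Big[\frac x{\zeta(v)(v-t)}\Big]+\omega(0)\theta[0,t].\tag{16}$$
We also use (16) to define $J(0)$.

**Step 3: proof of (i).** By (13) and (14), the first term in (15) equals
$$\mathbb E\Phi[\nu,s,s,t]-t\theta[s,s,t]-y/\omega(s).$$
Put $k(s)=\omega(s)\theta[s,s,t]$. Since $\omega(0)\theta[0,t]=y+tk(0)$,
$$\frac{\pi x}{st}\dot w(s)=\mathbb E\Phi[\nu,s,s,t]+\frac{t\,(k(0)-k(s))}{\omega(s)} .$$
The first term is positive by (12).

For the second, substitute $s=\xi-y\cot\theta(s)$ and $\omega(s)=y^2/\sin^2\theta(s)$. With $\delta=\theta(s)-\theta(t)$,
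$$k(s)=\frac y{s-t}-\frac{\omega(s)\,\delta}{(s-t)^2}=\sin\theta(t)\cos\theta(t)+\sin^2\theta(t)\,\frac d{d\delta}(\delta\cot\delta).$$
The function $\delta\cot\delta$ is concave on $(-\pi,\pi)$, and $\delta$ increases with $s$. Hence $k(s)\le k(0)$, which proves (i).

**Step 4: comparing $J(t)$ with $J(0)$.** Apply (13) to (16) with the linear numerator $P(v)=v(v-\nu)-\omega(v)$. This gives
$$\begin{aligned}\pi xJ(t)&=\mathbb E(\omega\theta)[\nu,t]-t\theta(t)+\omega(0)\theta[0,t]\\&=\mathbb E\Phi[\nu,t]+\Phi[0,t]-\Phi[t,t].\end{aligned}$$
Let $\beta$ be independent of $\nu$, with probability density $2y^3/(\pi\omega^2)$. Its mean is $\xi$. Put $\phi(s)=(s-\beta)_+^2$ and $\psi(s)=(\beta-s)_+^2$.

Both $\Phi'$ and $\Phi''$ vanish at $-\infty$, so (12) gives $\Phi=\pi\,\mathbb E\phi+\text{const}$. Also $\phi[\nu,0]+\psi[\nu,0]=\nu-2\beta$, which has mean $-x$. Therefore
$$xJ(0)=\mathbb E\phi[\nu,0],\qquad x(1+J(0))=\mathbb E(-\psi[\nu,0]),\qquad x(J(t)-J(0))=\mathbb EY,$$
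where
$$Y=\phi[\nu,t]+\phi[0,t]-\phi[t,t]-\phi[\nu,0]=t(\nu-t)\,\phi[0,t,t,\nu].$$

The quantities $\phi[\nu,0]$ and $-\psi[\nu,0]$ are nonnegative. We claim that
$$Y\le\sqrt{\phi[\nu,0]\cdot(-\psi[\nu,0])}.\tag{17}$$
Since $\phi'$ is convex, third divided differences of $\phi$ are nonnegative. So $Y\le0$ if $\nu\le t$. If $\nu>t$ and $\beta\notin(0,\nu)$, then $Y=0$. In the remaining cases the right side of (17) is $\beta(\nu-\beta)/\nu$, while
$$Y=\begin{cases}(\nu-\beta)^2\big(\frac1{\nu-t}-\frac1\nu\big),&t\le\beta<\nu,\\[2pt]\beta^2\big(\frac1t-\frac1\nu\big),&0<\beta<t<\nu.\end{cases}$$
Each expression is at most its value at $t=\beta$, which is $\beta(\nu-\beta)/\nu$. This proves (17). Cauchy–Schwarz now gives
$$J(t)\le J(0)+\sqrt{J(0)(1+J(0))}.\tag{18}$$

**Step 5: bounding $J(0)$.** Integration by parts in (16) gives
$$J(0)=\frac1\pi\operatorname{Im}\int_x^X\frac{u(z)}{z^2}\,dz=\int_{(x,\infty)}\frac{\mathsf W(d\lambda)}\lambda .$$
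The identity $(u/z)\,m=-1/z$ says that
$$\int\chi\,d\mathsf F-\chi(0)=\iint\chi[\lambda,\lambda']\,\mathsf W(d\lambda)\,\mathsf F(d\lambda')$$
for $\chi(\lambda)=1/(\lambda-z)$. Expansion at $z=\infty$ extends this to polynomials, and approximation extends it to all $C^1$ functions.

Take $\chi$ nondecreasing, equal to 0 on $[0,x]$ and to 1 beyond $x+\varepsilon$. The left side is at most $c$. The integrand on the right is nonnegative, and it is at least $1/\lambda$ when $\lambda'\le x$ and $\lambda\ge x+\varepsilon$. Letting $\varepsilon\downarrow0$ gives
$$J(0)=\int_{(x,\infty)}\lambda^{-1}\,d\mathsf W\le\frac c{1-c}.\tag{19}$$
By (18), $1+J(t)\le(1+\sqrt c)/(1-c)=\rho$. ∎

**Theorem 1.** Let $\mathsf H=\mathsf H_1+\mathsf H_2$ on $[a,b]$, where $\mathsf H_1$ is admissible of mass $c$ and $\mathsf H_2\ne0$ is finite and positive. For every nonnegative, nondecreasing, concave $f$ on $[0,\infty)$,
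$$\mathsf W_f([0,x])=\int fw\,d\mathsf H\le\int f(\rho t)\,\mathsf H_2(dt).$$

*Proof.* Let $\mathsf H^\tau=\mathsf H_1+\tau\mathsf H_2$ for $0<\tau\le1$. Write $\dot w_t$ for the derivative of $w$ at $\mathsf H^\tau$ along $\delta_t$. Then
$$\frac d{d\tau}\int fw\,d\mathsf H^\tau=\int\Big(\int f\,d\iota_t\Big)\mathsf H_2(dt),\qquad\iota_t=w(t)\delta_t+\dot w_t\,\mathsf H^\tau .$$
The measure $\iota_t$ is positive by Lemma 6(i). It has mass one by (11), and mean at most $\rho t$ by Lemma 6(ii). Jensen's inequality gives $\int f\,d\iota_t\le f(\rho t)$. By (11), $\int fw\,d\mathsf H^\tau\to0$ as $\tau\downarrow0$. Integrate over $\tau$. ∎

### 4.3 Analyzing spectra with a large tail

**Lemma 7.** Suppose that $r=L$ and $t_\mu=O(1)$. Let $f$ be nondecreasing and concave, with $0\le f(t)\le t$. Then
$$\operatorname{tr}f(\Sigma)\Pi\le\sum_{j>\mu}f(\rho t_j)+o_P(L).$$

*Proof.* Let $\mathsf U$ be the uniform distribution on $[t_d/2,t_1]$. Use Section 4.2 with $\mu/L$ in place of $c$, and with
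$$\mathsf H_1=\Big(1-\frac1L\Big)\frac1L\sum_{i\le\mu}\delta_{t_i}+\frac\mu{L^2}\mathsf U,\qquad\mathsf H_2=\frac1L\sum_{j>\mu}\delta_{t_j}.$$
Let $x$ be the cutoff. As $f$ is 1-Lipschitz, Theorem 1 gives
$$\mathsf W_f([0,x])\le L^{-1}\sum_{j>\mu}f(\rho t_j)+o(1).\tag{20}$$

Let $\widehat{\mathsf F}$ be the empirical spectral distribution of $T$. Put $\widehat{\mathsf W}_f=L^{-1}\sum_j(v_j^\top f(\Sigma)v_j)\delta_{\lambda_j(S)}$, where the $v_j$ are orthonormal eigenvectors of $S$.

The left side of (10) has derivative at least $\lambda$ in $m$, so (5) gives $m(-\lambda)-\bar m\to0$. By Lemma 5, the transforms of $\widehat{\mathsf F}-\mathsf F$ and $\widehat{\mathsf W}_f-\mathsf W_f$ tend to zero in probability at each $-\lambda$. The transforms of $\mathsf F$ and $\mathsf W_f$ are bounded there.

The functions $s\mapsto(1+s)/(\lambda+s)$, $\lambda>0$, span a dense subspace of $C[0,\infty]$. Hence both differences tend to zero in probability against every continuous function with compact support in $[0,\infty)$.

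Pass to a subsequence along which $\mathsf F\to\mathsf F_\infty$ weakly on $[0,\infty]$. By Lemma 1(b), there is a constant $X$ with $\lambda_{\mu+1}(S)\le\|C_2\|^2/L\le X$ whp. Let
$$x_*=\max\{s\in[0,X]:\mathsf F_\infty([s,\infty])\ge c\}.$$
For $\varepsilon\in(0,1)$, we have $\lambda_{\mu+1}(S)\le x_*+\varepsilon$ whp. Since $\mathsf W_f\le\mathsf W$,
$$L^{-1}\operatorname{tr}f(\Sigma)\Pi\le\mathsf W_f([0,x])+\mathsf W(E)+o_P(1),\qquad E=(x,x_*+2\varepsilon].\tag{21}$$
Here $E$ may be empty.

It remains to bound $\mathsf W(E)$. Let $v\in\Gamma$ with $z(v)\le X+2$. In (8), use $t^2\le|v-t|^2+2|v|t$ for $\mathsf H_1$, and $t^2\le t_\mu t$ for $\mathsf H_2$. This yields
$$1\le\mu/L+(2|v|+t_\mu)(X+2)/|v|^2 .$$
So $|v|\le M$ for a constant $M$. By Cauchy–Schwarz, (9) and (19),
$$\mathsf W(E)^2\le\int_E\lambda^{-1}d\mathsf W\int_E\lambda\,d\mathsf W\le\frac\mu K\Big(M^2\,\mathsf F((x,x_*-\varepsilon])+3M\varepsilon\Big).$$
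Finally, $\mathsf F((x,x_*-\varepsilon])=\big(\mu/L-\mathsf F((x_*-\varepsilon,\infty))\big)_+\to0$ by the definition of $x_*$. Since $\varepsilon$ is arbitrary, (20) and (21) prove the lemma. ∎

### 4.4 Analyzing spectra with a small tail

When $r=o(Lt_\mu)$, an additive error $o(Lt_\mu)$ is too large. We compare individual eigenvalues of $S$ and $S-\eta\Sigma$ instead. The function $\ell$ below is the familiar spike location of [14, 15].

**Lemma 8.** If $t_\mu=1$ and $0<r=o(L)$, then $\operatorname{tr}\Sigma\Pi\le\rho r+o_P(r)$.

*Proof.* Fix $\rho'>\rho$. By Lemma 1(a) and $1/(1-c)<\rho$, we can fix $\eta>0$ so small that
$$1/\rho-\eta\rho'\ge1/\rho',\qquad2\eta<(1-\sqrt c)^2,\qquad1+L^{-1}\operatorname{tr}(S_0-2\eta)^{-1}\le\rho\ \text{ whp}.$$
Fix $0<\delta\le\eta/2$, and let $l=\#\{j:t_j\ge\delta\}$. Then $0\le l-\mu\le r/\delta$. Ky Fan's minimum principle gives
$$\eta\operatorname{tr}\Sigma\Pi\le\sum_{j>\mu}\big(\lambda_j(S)-\lambda_j(S-\eta\Sigma)\big).\tag{22}$$

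Pass to a subsequence along which $L^{-1}\sum_{i\le\mu}\delta_{t_i}\to\mathsf H$ on $[1,\infty]$. Apply Lemma 5 to $\Sigma_1$. Along a further subsequence, the spectral distribution of $T_1=C_1^\top C_1/L$ converges in probability to a measure $\mathsf F$ on $[0,\infty]$ whose transform satisfies (10). Integrands at infinity are defined by continuity.

For $v<1$ and $0<t\le1$, put
$$\zeta(v)=1-\int\frac{s\,\mathsf H(ds)}{s-v},\qquad z(v)=v\zeta(v),\qquad\ell(t)=\sup_{0<v<t}z(v).$$
The derivative $z'(v)=1-\int s^2(s-v)^{-2}d\mathsf H$ is nonincreasing on $[0,1)$, and $z'(0)=1-c$. So $\ell$ is positive and Lipschitz, and the supremum may be restricted to points with $z'(v)\ge0$. At such points, Cauchy–Schwarz gives $\zeta(v)\ge1-\sqrt c$.

**Step 1: upper bounds on $\lambda_j(S)$.** Fix $t\in(0,1]$ and $x>\ell(t)$. We claim that
$$1-\int_{(0,\infty]}\frac{\lambda\,\mathsf F(d\lambda)}{(\lambda-x)_+}<\frac xt,\tag{23}$$
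where the left side may be $-\infty$.

Suppose not. Then $\mathsf F((0,x])=0$, and $g(s)=1-\int_{(x,\infty]}\lambda(\lambda-s)^{-1}d\mathsf F$ is analytic and at least $x/t$ for $s<x$. Thus $v(s)=s/g(s)$ is analytic and less than $t$ there. Equation (10) says that $z(v(s))=s$ for $s<0$. By analyticity this holds for all $s<x$. Hence $x\le\ell(t)$, a contradiction.

By monotone convergence, some $\varphi(\lambda)=1/\max(\lambda-x,\varepsilon)$ with $\varepsilon>0$ satisfies $\int(1-\lambda\varphi)\,d\mathsf F<x/t$. Consider vectors $h=(h_1,h_2)$, with $h_2$ supported on $\{j>\mu:t_j\le t\}$ and
$$h_1=-C_1\varphi(T_1)C_2^\top h_2/L .$$
Since $(1-\lambda\varphi)^2-x\lambda\varphi^2\le1-\lambda\varphi$,
$$h^\top(S-x)h\le h_2^\top\big(C_2(1-T_1\varphi(T_1))C_2^\top/L-x\big)h_2 .$$
By Lemma 4, whp this is nonpositive for all such $h_2$. The Courant–Fischer theorem gives $\lambda_j(S)\le x$ for all $j>\mu$ with $t_j\le t$.

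**Step 2: lower bounds on $\lambda_j(S-\eta\Sigma)$.** Fix $t\in[\delta,1]$ and $v\in(0,t)$ with $z'(v)\ge0$. Restrict all matrices to the $\mu+o(L)$ indices with $t_i\ge t$. Put
$$\gamma=\zeta(v)-\eta\rho'\ge1/\rho',\qquad\alpha=\gamma+\eta,\qquad D=\eta+\gamma v\Sigma^{-1}.$$
Then $D\prec\alpha$, and
$$\alpha+\alpha L^{-1}\operatorname{tr}(\alpha-D)^{-1}\to(1+\eta/\gamma)(1-\eta\rho')<1 .$$
By Lemma 3, this principal block of $S-\eta\Sigma$ is at least $\gamma v$ whp. Interlacing gives $\lambda_j(S-\eta\Sigma)\ge z(v)-\eta\rho't$ whenever $t_j\ge t$.

Apply Steps 1 and 2 on an arbitrarily fine finite grid of $t\in[\delta,1]$. Since $l-\mu\le r/\delta$, we obtain
$$\sum_{\mu<j\le l}\big(\lambda_j(S)-\lambda_j(S-\eta\Sigma)\big)\le\eta\rho'\sum_{\mu<j\le l}t_j+o_P(r).\tag{24}$$

**Step 3: the indices $j>l$.** Projecting the rows of $C$ onto the span of its first $l$ rows gives a rank-$l$ approximation. Its squared error is a sum of independent variables $t_j\chi^2_{L-l}$ over $j>l$. Hence
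$$\sum_{j>l}\lambda_j(S)\le(1-\mu/L)\sum_{j>l}t_j+o_P(r).\tag{25}$$

For the lower bound, put
$$B=1-G_1^\top(S_0-\eta-2\delta)^{-1}G_1/L,\qquad Z=C_2BC_2^\top/L-\eta\Sigma_2,\qquad a=L^{-1}\operatorname{tr}B-\eta .$$
Whp $\|B\|=O(1)$ and
$$0<1-\mu/L-(\eta+2\delta)\rho\le a\le1 .$$
Since $\Sigma_1\succeq1$, the leading block of $S-\eta\Sigma-2\delta$ dominates $\Sigma_1^{1/2}(S_0-\eta-2\delta)\Sigma_1^{1/2}$, which is positive definite whp. Taking a Schur complement gives $S-\eta\Sigma\succeq\operatorname{diag}(2\delta,Z)$, where the first block has size $\mu$. Thus
$$\lambda_j(S-\eta\Sigma)\ge\min\{2\delta,\lambda_{j-\mu}(Z)\}\qquad(j>\mu).$$

By Lemma 4, $\max_j|\lambda_{j-\mu}(Z)-at_j|=o_P(1)$ and $|\operatorname{tr}Z-ar|=o_P(r)$. So whp the minimum equals $\lambda_{j-\mu}(Z)$ for all $j>l$. Subtracting the $l-\mu$ largest eigenvalues of $Z$ from its trace yields
$$\sum_{j>l}\lambda_j(S-\eta\Sigma)\ge a\sum_{j>l}t_j-o_P(r).\tag{26}$$

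Substituting (24)–(26) into (22) gives $\operatorname{tr}\Sigma\Pi\le(\rho'+2\delta\rho/\eta)r+o_P(r)$. Let $\delta\downarrow0$, and then $\rho'\downarrow\rho$. ∎

### 4.5 Analyzing Algorithm 1

**Theorem 2.** Fix $p\in(0,1]$. Uniformly over $d$ and $\Sigma$,
$$\mathbb E\operatorname{tr}(\Sigma^p\Pi)\le(\rho^p+o(1))\sum_{j>\mu}t_j^p .$$

*Proof.* It suffices to treat an arbitrary sequence of matrices $\Sigma$. After passing to a subsequence and rescaling, the hypotheses of Lemma 7 or of Lemma 8 hold. In both cases $t_\mu=O(1)$, so $r=O(\sum_{j>\mu}t_j^p)$.

Fix $\tau\in(0,\infty]$ and put $f_\tau(t)=\min(t,\tau)$. We claim that
$$e(\tau):=\Big(\mathbb E\operatorname{tr}f_\tau(\Sigma)\Pi-\sum_{j>\mu}f_\tau(\rho t_j)\Big)_+=o(r).\tag{27}$$
Lemma 2 supplies uniform integrability, so the corresponding bound in probability suffices. In the first case, that bound is Lemma 7.

In the second case, let $l=\max(\mu,\#\{j:\rho t_j>\tau\})$. Then $l=\mu+o(L)$, and $t_l$ is bounded away from zero. Either $\Pi_l=0$, or Lemma 8 applies to $\Sigma/t_l$ at rank $l$. Therefore
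$$\operatorname{tr}f_\tau(\Sigma)\Pi\le(l-\mu)\tau+\operatorname{tr}\Sigma\Pi_l\le\sum_{j>\mu}f_\tau(\rho t_j)+o_P(r),$$
where the term $(l-\mu)\tau$ is absent if $\tau=\infty$. This proves (27), and with it the case $p=1$.

For $p<1$, use
$$t^p=p(1-p)\int_0^\infty f_\tau(t)\,\tau^{p-2}\,d\tau .$$
Lemma 2 gives $e(\tau)=O(r)$. Also $e(\tau)\le\tau\,\mathbb E\sum_{i\le\mu}\Pi_{ii}=O(\tau r)$, because the sum is at most $\mu\le r$ in the first case and at most $\operatorname{tr}\Sigma\Pi$ in the second. The function $\min(1,\tau)\tau^{p-2}$ is integrable, so dominated convergence and (27) finish the proof. ∎

**Theorem 3.** Fix $N$ and $q$. Suppose that $K\to\infty$ and $\mu_n/(\mu_n+K)\to c_n\in(0,1)$ for each $n$. Both versions of Algorithm 1 satisfy, uniformly over all tensors of all sizes,
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le\sum_{n=1}^N\Big((1-\sqrt{c_n})^{-1/(2q)}+o(1)\Big)\Delta_{\mu_n+1}(A_{(n)})^2 .$$

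*Proof.* Condition on the earlier steps, and apply (4) and Theorem 2. This is allowed because the bound is uniform over matrices. Then use (2) and (3). ∎

## 5 Extremal examples

In this section $d=\mu+1$, $t\in(1-\sqrt c,1)$ is fixed, and $\Sigma_*=\operatorname{diag}(1,\dots,1,t)$. For such $t$, the smallest sample eigenvalue does not separate from the others [14]. We need an eigenvector statement that survives small perturbations.

**Lemma 9.** Suppose that $\|R-\Sigma_*^{1/2}\|=o_P(1)$. Then the last left singular vector $v$ of $RG$ satisfies $\|v\|_\infty=o_P(1)$.

*Proof.* Put $\alpha=1-\sqrt c$ and $h=\Sigma_*^{1/2}v$. By Lemma 1 and interlacing,
$$\|G^\top h\|/\sqrt L\le\sigma_d(\Sigma_*^{1/2}G)/\sqrt L+o_P(1)\le\alpha+o_P(1).$$
Since $t>\alpha$, we can choose $b$ with $\alpha^2(1-t)/t<b<\alpha-\alpha^2$. For small $\varepsilon>0$, Lemma 3 applies to each $D=\alpha^2-\varepsilon+b\,e_ie_i^\top$, because
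$$\alpha+\frac{c\alpha}{\alpha-\alpha^2+\varepsilon}<1 .$$
A union bound over $i$ gives $\alpha^2\|h\|^2+b\|h\|_\infty^2\le\alpha^2+o_P(1)$. Since $\|h\|^2\ge1-\frac{1-t}t\|h\|_\infty^2$, the choice of $b$ forces $\|h\|_\infty=o_P(1)$. ∎

### 5.1 A diagonal tensor

**Theorem 4.** For $N\ge3$, the limit (1) holds for both versions of Algorithm 1 and for every processing order.

*Proof.* The upper bound follows from Theorem 3 and (3).

For the lower bound, let $\mathcal A$ be the diagonal $d\times\dots\times d$ tensor with diagonal
$$(a_1,\dots,a_d)=(1,\dots,1,t^{1/(4q)}).$$
Deleting the last entry attains the bound (3), so $\mathrm{OPT}(\mathcal A)=t^{1/(2q)}$. Every unfolding has Gram matrix $M=\Sigma_*^{1/(2q)}$. By symmetry, the processing order is irrelevant.

Write $Q_nQ_n^\top=1-v_nv_n^\top$ and $M_n=B_{(n)}B_{(n)}^\top$. By (2), the squared error of either version is $\sum_nv_n^\top M_nv_n$. Moreover,
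$$(M_n)_{ij}=a_ia_j\prod_{m<n}(\delta_{ij}-v_{m,i}v_{m,j})\prod_{m>n}\delta_{ij}.$$

Suppose that $\|v_m\|_\infty=o_P(1)$ for all $m<n$. The diagonal of $M_n-M$ then tends to zero uniformly. The off-diagonal part vanishes unless $n=N$. In that case its Frobenius norm is at most $\sum_iv_{1,i}^2v_{2,i}^2\le\|v_1\|_\infty^2$. Thus $\|M_n-M\|=o_P(1)$. Lemma 9, with $R=M^q$ or $R=M_n^q$, gives $\|v_n\|_\infty=o_P(1)$.

By induction, $v_n^\top M_nv_n\to1$ in probability for every $n$. Hence $\liminf\mathcal R\ge Nt^{-1/(2q)}$. Let $t\downarrow1-\sqrt c$. ∎

### 5.2 A randomly rotated matrix

**Corollary 1.** Fix $p\in(0,1]$. Consider all rules that map $L$ independent $N(0,\Sigma)$ samples to a rank-$\mu$ orthogonal projection $P$. Then
$$\inf_{P}\ \sup_{\Sigma}\ \frac{\mathbb E\operatorname{tr}\Sigma^p(1-P)}{\sum_{j>\mu}\lambda_j(\Sigma)^p}\longrightarrow(1-\sqrt c)^{-p},$$
where $\Sigma$ ranges over covariance matrices of all sizes with rank greater than $\mu$. PCA attains this limit.

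*Proof.* Theorem 2 gives the upper bound.

For the lower bound, take $\Sigma=1-(1-t)ee^\top$, with $e$ uniform on the unit sphere of $\mathbb R^d$. A rule $P=1-vv^\top$ has loss $1-(1-t^p)(v^\top e)^2$. Given the sample matrix $C$, the density of $e$ is proportional to
$$\exp\big(-\tfrac12(1/t-1)\|C^\top e\|^2\big).$$
Sign changes show that $\mathbb E[ee^\top\mid C]$ is diagonal in the left singular basis of $C$. Exchanging two coordinates shows that its largest entry belongs to the smallest singular value. So PCA minimizes the average loss. By Lemma 9 that loss tends to 1, while the denominator is $t^p$. Let $t\downarrow1-\sqrt c$. ∎

**Remark 1.** The case $p=1$ is the usual reconstruction error of PCA. The case $p=1/(2q)$ shows that Step 3 of Algorithm 1 is asymptotically minimax for one unfolding. This statement concerns rules that see the sketch alone, without $G$ or further access to $A$.

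### 5.3 Parameter selection

The limiting factor per mode is at most $1+\varepsilon$ exactly when
$$c\le\big(1-(1+\varepsilon)^{-2q}\big)^2 .$$
For small $q\varepsilon$, this asks for about $\mu/(2q\varepsilon)^2$ columns.

With $q=1$, Algorithm 1 uses two multiplications by the unfolding. So does the randomized SVD in [6], whose sharp factor tends to $1/(1-c)$ [7]. The inequality $(1-\sqrt c)^{-1/2}<(1-c)^{-1}$ is equivalent to $c+\sqrt c>1$. Thus the rule of [1] has the smaller limiting factor per mode exactly when
$$\lim K/\mu<(1+\sqrt5)/2 .$$
For $K/\mu\to1/10$, the two factors are about $4.64$ and $11$.

## 6 Conclusions

We determined the limiting worst-case ratio of the randomized T-HOSVD and ST-HOSVD of [1] when the oversampling is proportional to the rank. The upper bound rests on Lemma 6. In the Marchenko–Pastur model, adding a direction of variance $t$ increases the discarded spectral mass by a probability measure of mean at most $t/(1-\sqrt c)$.

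The results are asymptotic. They give no convergence rate and do not cover bounded $K$. They also do not treat the variants in [1] that subsample fibers. A finite-size version remains to be found.

**Problem 2.** Determine $\mathcal R$ for finite $\mu$ and $K$. In particular, find its exact asymptotics when $\mu\to\infty$ with $K$ fixed.
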